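\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\entities}{\ensuremath{\mathcal{E}}}
\newcommand{\relations}{\ensuremath{\mathcal{R}}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{One Construction for the Full Expressivity of SimplE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A knowledge graph records which relations hold between which entities.
An embedding model is \emph{fully expressive} when it can fit every such record.
Kazemi and Poole proved that their model \emph{SimplE} does so with vectors of size $\min(|\entities|\cdot|\relations|,\gamma+1)$, given entities $\entities$, relations $\relations$, and $\gamma$ true facts.
They use an explicit construction for one term of the minimum and an induction for the other.
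We obtain both terms from a single identity: the sparsest row of the truth table serves as a default, and each row that differs from it gets one correcting coordinate.
The proof uses no induction, no earlier result, and no case distinction between the two bounds.
It gives every true triple the score $+1$ and every false triple the score $-1$.
\end{abstract}

\section{Introduction}
Knowledge graphs (KGs) store facts as $(\mathit{head},\mathit{relation},\mathit{tail})$ triples. \emph{Tensor factorization} models predict missing facts by attaching vectors to entities and relations and scoring each triple from those vectors. Two basic questions about such a model are whether it can represent every possible world, and how long its vectors must be to do so.

Kazemi and Poole \cite{simple} introduced \emph{SimplE}, a variant of the \emph{canonical polyadic (CP)} decomposition \cite{cp}. Their main theorem \cite[Proposition~1]{simple} states that it represents any world with vectors of size $\min(|\entities|\cdot|\relations|,\gamma+1)$. The first term suits worlds with many facts and the second suits worlds with few. The proofs we know build a separate model for each term.

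In this paper, we: 1- give one model that meets both bounds, 2- show that it reproduces the labels $\pm1$ exactly, and 3- show that the added $1$ in $\gamma+1$ cannot be dropped in general. The proof of Proposition~\ref{main-prop} establishes the first two points and needs only the definitions of the next section.

\section{Background and Notation}
Throughout, $\entities$ and $\relations$ are finite non-empty sets of entities and relations. For vectors $x,w,z$ of equal length, write $\langle x,w,z\rangle=\sum_k x[k]\,w[k]\,z[k]$. The number $\ind{P}$ is $1$ if the statement $P$ holds and $0$ otherwise.

A \textbf{ground truth} is a function $y:\entities\times\relations\times\entities\to\{+1,-1\}$, where $+1$ means true. We write $\gamma$ for the number of true triples. The \textbf{row} of a pair $(a,r)\in\entities\times\relations$ is the function $b\mapsto y(a,r,b)$. Thus $y$ is a table with $|\entities|\cdot|\relations|$ rows, one column per tail, and $\gamma$ positive entries.

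A \textbf{SimplE model} of size $d$ consists of vectors $h_e,t_e\in\mathbb{R}^d$ for $e\in\entities$ and $v_r,v_{r^{-1}}\in\mathbb{R}^d$ for $r\in\relations$, all chosen freely. Its score is
\[
\phi(a,r,b)=\tfrac12\big(\langle h_a,v_r,t_b\rangle+\langle h_b,v_{r^{-1}},t_a\rangle\big).
\]
The model \textbf{represents} $y$ if $\phi$ is strictly positive on true triples and strictly negative on false ones. This is the convention of the proof in \cite{simple}, and it asks for more than separation by an arbitrary threshold.

\section{Related Work}\label{related-section}
\textbf{One Coordinate per Row.} A classical argument bounds the rank of an $I\times J\times K$ tensor by $IJ$, using one rank-one term for each pair of first indices (see, e.g., \cite{survey}). This is the first half of the proof in \cite{simple}. Fatemi, Ravanbakhsh and Poole \cite{simpleplus} adapt it to non-negative entity vectors. They add a coordinate that contributes $-1$ to every triple and let the other coordinates add $2$ to the true ones, for a size of $|\entities|\cdot|\relations|+1$. Their construction is the closest to ours, and its shape, a default plus corrections, is the one we use.

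\textbf{One Coordinate per Fact.} The bound $\gamma+1$ is proved in \cite{simple}, and again in \cite{simpleplus}, by an induction that starts with all triples false and makes them true one at a time.\footnote{As printed, the inductive step adds $q+1$ to a negative score $q$, which fails for $q=-1$. Adding $1-q$ repairs it.} Fatemi et al.\ \cite{hype} give a direct assignment for an extension of SimplE to higher arities. For binary relations it amounts to size $\max(\gamma,1)$. It scores false triples $0$ and does not give the bound $|\entities|\cdot|\relations|$.

\textbf{Other Bounds.} Full expressivity is also known for ComplEx \cite{complex,wang} and TuckER \cite{tucker}. Wang, Gemulla and Li \cite{wang} give sufficient sizes for several bilinear models in terms of rounding rank, and Badreddine, van Krieken and Serafini \cite{limits} give necessary sizes for a class of models that includes SimplE. We use none of these results.

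\section{The Sparsest Row: A Default That Costs Nothing}
A coordinate on which all head and relation vectors are constant adds the same function of the tail to every row. In \cite{simple,simpleplus} this default is a negative constant. We take it to be \emph{one of the rows of the table}, as in the familiar reference-level coding of a categorical variable in regression. The chosen row then needs no correction, and the coordinate it saves pays for the default. If the chosen row is a \emph{sparsest} one, rows without a true fact need no correction either.

\begin{example}
Let $\entities=\{a,b\}$ and $\relations=\{r,s\}$, with the ground truth below. The row $u=(+1,-1)$ has the fewest positive entries.
\begin{center}
\begin{tabular}{cccc}
\toprule
Pair & Tail $a$ & Tail $b$ & Row minus $u$\\
\midrule
$(a,r)$ & $+1$ & $-1$ & $(0,0)$\\
$(b,r)$ & $+1$ & $-1$ & $(0,0)$\\
$(a,s)$ & $+1$ & $+1$ & $(0,2)$\\
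$(b,s)$ & $-1$ & $+1$ & $(-2,2)$\\
\bottomrule
\end{tabular}
\end{center}
Storing $u$ and the two non-zero corrections takes three coordinates. The constant default $(-1,-1)$ would leave all four rows to correct and take five, which exceeds $|\entities|\cdot|\relations|=4$.
\end{example}

\section{Theoretical Analyses}
We first prove the theorem, then compare the proof with earlier ones and examine the added coordinate.

\subsection{Full Expressivity}

\begin{proposition}[Kazemi and Poole's theorem, with exact scores]\label{main-prop}
Every ground truth $y$ with $\gamma$ true triples is represented by a SimplE model of size $\min(|\entities|\cdot|\relations|,\gamma+1)$. The model can be chosen so that $\phi=y$.
\end{proposition}

\begin{proof}
Let $u$ be a row with the fewest positive entries, and let $(a_1,r_1),\dots,(a_m,r_m)$ be the pairs whose row differs from $u$. Some pair has row $u$, so $m<|\entities|\cdot|\relations|$. A row with no positive entry must equal $u$, so each listed pair has a true triple of its own, and $m\le\gamma$. Set $v_{r^{-1}}=0$ for all $r$, and define coordinates $0$ and $k=1,\dots,m$ of the other vectors by
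\begin{align*}
h_e[0]&=1, & v_r[0]&=2, & t_e[0]&=u(e),\\
h_e[k]&=\ind{e=a_k}, & v_r[k]&=2\cdot\ind{r=r_k}, & t_e[k]&=y(a_k,r_k,e)-u(e).
\end{align*}
Then
\[
\phi(a,r,b)=u(b)+\sum_{k=1}^m \ind{(a,r)=(a_k,r_k)}\,\big(y(a_k,r_k,b)-u(b)\big)=y(a,r,b),
\]
since a listed pair selects exactly its own correction and an unlisted pair has row $u$. The size is $m+1\le\min(|\entities|\cdot|\relations|,\gamma+1)$, and appending zeros gives exactly the stated size.
\end{proof}

\subsection{Comparison with Earlier Proofs}
The shortest complete proof we can assemble from Section~\ref{related-section} already avoids the induction. It adds the constant coordinate of \cite{simple,simpleplus} to the assignment of \cite{hype} to obtain $\gamma+1$, and it uses the classical construction to obtain $|\entities|\cdot|\relations|$. That proof still defines two models, verifies each, and chooses between them.

One could instead delete the unused coordinates from the first construction of \cite{simpleplus}. The result is one coordinate too long whenever every row contains a true fact, so a second model is again needed for that case. The proof above has one model and one verification, and the two bounds are two ways of counting the same list. The choice of $u$ is what makes this possible, and it is the only ingredient we claim as new.

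\subsection{The Added Coordinate}
If false triples may score $0$, a world with one fact needs only one coordinate \cite{hype}. With strict signs this can fail, even when the vectors $v_{r^{-1}}$ are used. A construction with scores in $\{0,1\}$ therefore does not by itself prove Proposition~\ref{main-prop}.

\begin{proposition}
Let $a\ne b$ be entities and $r\ne s$ be relations, and let $(a,r,a)$ be the only true triple. No SimplE model of size $\gamma=1$ represents this ground truth.
\end{proposition}

\begin{proof}
In size $1$, we have $\phi(e,p,e)=\frac12 h_et_e(v_p+v_{p^{-1}})$ for every entity $e$ and relation $p$. Hence
\[
\phi(a,r,a)\,\phi(b,s,b)=\phi(a,s,a)\,\phi(b,r,b).
\]
If the model represented the ground truth, the left side would be negative and the right side positive.
\end{proof}

\section{Conclusion}
We derived both of Kazemi and Poole's bounds by writing the truth table as its sparsest row plus corrections. Questions this argument leaves untouched include: 1- how much the size can be reduced by using the inverse vectors, which we set to zero, and 2- whether the same bound holds with the non-negative entity vectors of \cite{simpleplus}, given that our corrections can have both signs.

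\end{document}
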